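\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\re}{\mathbf R}
\newcommand{\Sg}{\mathbb S}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Tractability in Testing Linear Systems with Known Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear programming decides whether a linear system has a non-negative solution. This paper asks whether the same hypothesis can be tested with nearly optimal power in polynomial time. The coefficients are known, $p$ coordinates of the right-hand side are means of sub-Gaussian observations with a known variance proxy, and the other coordinates are known. Violations are measured in the Euclidean or the supremum norm. We first show that a sample-splitting test based on one linear or quadratic program controls size and, for every system, attains the minimax separation with $O(\sqrt p)$ times as many observations as the best test. Our main result is that this factor is sharp. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every polynomial-time test that controls size for all systems loses a factor of order $\sqrt p$ on some of them, even when the sample size $n$ is a large power of $p$. Finally, if learning parity with noise is hard, then for every $\delta>0$ there are random linear programs whose value can be estimated at rate $p^{\delta}/\sqrt n$ over bounded means, while no polynomial-time estimator improves on the plug-in rate $\sqrt{p/n}$ by more than a factor $p^\delta$.
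\end{abstract}

\begin{center}
\textsc{Keywords:} linear programming, partial identification, convex hypotheses, minimax testing, sample splitting, statistical-computational gaps.
\end{center}

\section{Introduction}

Let $Z_1,\ldots,Z_n$ be independent draws from a distribution $P$ on $\re^p$ with mean $\beta(P)$. Our subject is the testing problem
\begin{equation}\label{eq:null}
H_0:\beta(P)\in K \hspace{0.5in} H_1:\beta(P)\notin K,
\end{equation}
where
\[
K\equiv\{A_{\rm u}x : A_{\rm k}x=\beta_{\rm k},\ x\in\re^d,\ x\ge0\}
\]
and $A_{\rm u}$, $A_{\rm k}$, and $\beta_{\rm k}$ are known. We call this triple a \emph{system}. The $p$ rows of $A_{\rm u}$ are its estimated rows, and the rows of $A_{\rm k}$ are its known rows.

Fang, Santos, Shaikh and Torgovitsky (2023), henceforth FSST, showed that many econometric questions take the form \eqref{eq:null}, often with $p$ and $d$ large. Computation shaped their solution: among the statistics suggested by their geometric analysis, they chose one that needs only linear programs. They proved asymptotic size control and studied power by simulation. This leaves open how much power a researcher gives up by insisting on a test that can be computed. The set $K$ is convex, and projecting onto it or optimizing over it is easy. One might therefore hope that a good enough statistic, critical value, or bias correction would be nearly optimal for whichever system it is given.

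We show that this hope fails under standard complexity assumptions, and we determine the loss up to a constant. Throughout, the data are sub-Gaussian with a known variance proxy, and the distance from $\beta(P)$ to $K$ is measured in the Euclidean or the supremum norm. Our benchmark is the minimax separation of the given system. This is the smallest distance at which some test, designed for that system without regard to computation, detects every alternative.

Our first result is a guarantee for all systems. A test that splits the sample and solves one linear or quadratic program controls size in finite samples. With $O(\sqrt p)$ times as many observations as the best test, it attains the same separation (Theorem \ref{th:upper}). No condition is placed on the coefficients or on $d$.

Our main result is a matching lower bound (Theorem \ref{th:np}). Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and take any polynomial-time test that controls size for all systems. In the Euclidean case there are then systems, with $O(p)$ rows and $O(p^2)$ columns, whose minimax separation is of order $1/\sqrt n$, yet on which the test has essentially trivial power against an alternative at distance of order $\sqrt{p/n}$. The best test detects all alternatives at that distance with $O(n/\sqrt p)$ observations. The sample size may be any fixed power of $p$, so the obstruction is unrelated to the accuracy of Gaussian approximations.

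It would not be enough to show that a least favorable critical value is hard to compute. Methods such as moment selection use the data to find the relevant part of $K$ and never compute that value. We instead build systems in which certain null points exist only if a Boolean formula is satisfiable, and data drawn from those points reveal almost nothing about the satisfying assignment.

Two further results use the same geometry. For a Gaussian mean and Euclidean distance, Blanchard, Carpentier and Gutzeit (2018) show that the minimax separation of a convex hypothesis lies between the orders $1/\sqrt n$ and $\sqrt{p/n}$, and they propose the goal of describing it for an arbitrary convex set. We show that it is $\mathsf{NP}$-hard to tell these two extremes apart (Theorem \ref{th:rate}). Under the hardness of learning parity with noise, we also obtain a gap for point estimation, where size control plays no role. There are random linear programs whose value can be estimated at nearly the parametric rate, although no polynomial-time estimator does much better than the plug-in rate (Theorem \ref{th:lpn} and Corollary \ref{cor:lp}).

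Our paper is related to the tests for linear systems and linear programs of Kitamura and Stoye (2018), Andrews, Roth and Pakes (2023), Cox and Shi (2023), Goff and Mbakop (2025), Bai et al.\ (2026), and Budanova and Mbakop (2026). That work analyzes particular procedures, whereas our lower bounds concern all tractable ones. Choosing a separating direction on one subsample and testing it on another is the approach of Bai et al.\ (2026); see also Javanmard and Lee (2020). Our contribution to that approach is the comparison with the best test for each system. For other convex problems, computation is known to cost little: see Donoho (1994) on linear functionals, Goldenshluger, Juditsky and Nemirovski (2015) on pairs of convex hypotheses, and Neykov (2025) on estimation over certain convex bodies. The familiar statistical-computational gaps, such as that of Berthet and Rigollet (2013), instead involve non-convex restrictions like sparsity. We do not know of an earlier gap for a hypothesis given by an explicit linear program with known coefficients.

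Several ingredients are borrowed. The hardness of maximizing a norm over a polytope is classical (Bodlaender et al., 1990). Hiding a bit in a noisy coset of a linear code is due to Wyner (1975), and Decatur, Goldreich and Ron (2000) used it to separate the computational and statistical sample complexities of learning. Hirahara (2022) combined secret sharing with gap problems to prove $\mathsf{NP}$-hardness of learning, and Blanc et al.\ (2025) derive tradeoffs between time and sample size in learning from $\mathsf{NP}$-hardness. Our relaxation of parity constraints is of the kind used by Feldman, Wainwright and Karger (2005).

Section \ref{sec:app} describes two settings to which the results speak. Section \ref{sec:geo} develops the geometry, Section \ref{sec:test} presents the test, and Section \ref{sec:lower} contains the lower bounds. All proofs are in the Appendix.

\section{Applications}\label{sec:app}

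The following examples, adapted from FSST, show how known rows arise.

\begin{example}[Mixtures of Known Types]\label{ex:mix}
Consumers belong to one of $d$ types, with unknown shares $x$. At each of $p$ prices we observe $n$ purchase decisions, coded as $\pm1$ and made by different consumers. Then $Z_i$ has independent binary coordinates, and each column of $A_{\rm u}$ lists the mean decisions of one type. The known rows require the shares to sum to one and fix a hypothesized value for a counterfactual. With slack variables, they also impose any linear inequalities on the shares that the researcher wishes to maintain. Our lower bounds for tests and estimators use only data of this binary form. \qed
\end{example}

\begin{example}[Bounds from Linear Programs]\label{ex:lp}
The lower endpoint of the identified set for a linear functional $\ip{g}{x}$ is $\theta(\beta(P))$, where
\begin{equation}\label{eq:theta}
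\theta(b)\equiv\min\{\ip{g}{x}: A_{\rm u}x=b,\ A_{\rm k}x=\beta_{\rm k},\ x\ge0\}.
\end{equation}
Lower confidence bounds come from testing $\theta(\beta(P))\le\gamma$, which is a case of \eqref{eq:null}. Since $\theta$ is convex, evaluating it at the sample mean biases the endpoint inward. It is natural to ask how much of this bias a feasible correction can remove. \qed
\end{example}

\section{Geometry of the Null Hypothesis}\label{sec:geo}

We say that a random vector $Y$ has \emph{proxy} $v$ if
\[
E[\exp\ip{s}{Y-E[Y]}]\le\exp\{v\|s\|_2^2/2\}\quad\text{for all } s.
\]
Let $\mathbf P$ be the set of distributions on $\re^p$ with proxy one. It contains every $N(b,I_p)$. By Hoeffding's lemma it also contains the \emph{binary distributions} $P_b$, which have independent $\pm1$ coordinates and mean $b\in[-1/2,1/2]^p$.

Fix a level $\alpha\in(0,1/4]$ and $q\in\{2,\infty\}$, and suppose $K$ is neither empty nor $\re^p$. We measure violations of the null hypothesis by
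\[
T(b)\equiv\min_{b'\in K}\|b-b'\|_q .
\]
The \emph{minimax separation} $\rho(K,n)$ is the infimum of the $\epsilon>0$ for which some test $\phi$ based on $n$ observations satisfies, for all $P\in\mathbf P$,
\[
E_P[\phi]\le\alpha\ \text{ if }\beta(P)\in K,\qquad E_P[\phi]\ge1-\alpha\ \text{ if }T(\beta(P))\ge\epsilon .
\]
We write $\dist$ for Euclidean distance, $B(r)$ for the closed Euclidean ball of radius $r$ around the origin, and $\co$ for the convex hull. The letters $c$ and $C$ denote positive universal constants, and a subscript $\alpha$ indicates dependence on $\alpha$.

\subsection{Arbitrary Systems}

Let $h(s)\equiv\sup_{b\in K}\ip sb$. For $q^*$ the conjugate exponent of $q$, let
\[
\mathcal V\equiv\{s\in\re^p:\|s\|_{q^*}\le1\text{ and }h(s)<\infty\}.
\]
Because $K$ is a polyhedron, $\mathcal V$ is compact, and on $\mathcal V$ the function $h$ is continuous and its defining supremum is attained. Convex duality gives
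\begin{equation}\label{eq:dual}
T(b)=\max_{s\in\mathcal V}\{\ip sb-h(s)\}.
\end{equation}
For $\mathbb G\sim N(0,I_p)$, the largest bias of the plug-in distance under the null hypothesis is
\[
\Delta(v)\equiv\sup_{b\in K}E[T(b+\sqrt v\,\mathbb G)].
\]
Our first result shows that the mere existence of a good test bounds this bias.

\begin{theorem}\label{th:bias}
For every system, $n_0\ge1$, and $v>0$,
\[
\Delta(v)\le4\max\{t,\sqrt t\}\,\rho(K,n_0),\qquad\text{where } t\equiv4\sqrt p\,n_0v .
\]
\end{theorem}

\subsection{Balls with Spikes}

The distance to a ball can be estimated far more accurately than the plug-in bias suggests, because $\|\beta\|_2^2$ has an unbiased estimator. Our hard systems are approximate balls to which spikes may be attached. A valid test must not reject at the tip of a spike, but the spikes will be hard to locate.

Let $p\ge4$ be a power of four and let $\Sg\equiv\{-p^{-1/2},p^{-1/2}\}^p$, a subset of the unit sphere. Take $r\in[1/2,1]$ with $r^2$ rational. Consider $p$ distributions on the grid $\{-1,-1+1/p,\ldots,1\}$ whose second moments sum to at most $r^2$, and let $\tilde B(r)$ be the set of all their possible vectors of means. This set is defined by linear constraints on $O(p^2)$ probabilities. Jensen's inequality gives $\tilde B(r)\subseteq B(r)$. Conversely, rounding a coordinate at random to a neighboring grid point, without changing its mean, adds at most $1/(4p^2)$ to its second moment. Since also $\pm p^{-1/2}$ lie on the grid,
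\begin{equation}\label{eq:ball}
B\big(r-\tfrac1{2p}\big)\subseteq\tilde B(r)\subseteq B(r),\qquad \Sg\subseteq\tilde B(1).
\end{equation}
For a nonempty polytope $Q\subset\re^p$, which will supply the spikes, define
\[
K(Q,r)\equiv\tfrac12\big\{\co(Q\cup\tilde B(r))+\tilde B(1)\big\}.
\]
Adding $\tilde B(1)$ rounds the tips of the spikes.

This set has the form required in \eqref{eq:null}. Indeed, suppose $Q_i=\{U_ix:V_ix=v_i,\ x\ge0\}$ for $i=1,2$, with nonempty and bounded sets of feasible $x$. Then $\co(Q_1\cup Q_2)$ consists of the vectors $U_1x_1+U_2x_2$ with $V_ix_i=\lambda_iv_i$, $\lambda_1+\lambda_2=1$, and all variables non-negative (Balas, 1998). Thus a system for $Q$ with bounded variables yields a system for $K(Q,r)$ with $O(p)$ more rows and $O(p^2)$ more columns.

\begin{lemma}\label{lm:spike}
(i) $Q\cap\Sg\subseteq K(Q,r)$.

(ii) If $u\in\Sg$ and $\max_{y\in Q}\ip uy\le r$, then $\dist(u,K(Q,r))\ge(1-r)/2$.

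(iii) Suppose a possibly empty set $\mathcal C\subseteq\Sg$ satisfies
\begin{equation}\label{eq:sandwich}
\mathcal C\subseteq Q\subseteq\co(\mathcal C\cup B(r)).
\end{equation}
Then there is a function $\hat D$, depending only on $\mathcal C$ and $r$, such that for any independent $Y_1,Y_2$ with a common mean $\beta\in\re^p$ and proxy $v\ge1/p$,
\[
E\big[|\hat D(Y_1,Y_2)-\dist(\beta,K(Q,r))|\big]\le Cv\sqrt{p\log(2+|\mathcal C|)}.
\]
\end{lemma}

Part (iii) combines a quadratic statistic with a search over a small set, in the spirit of Gayraud and Pouet (2005). Our next result shows that \eqref{eq:sandwich} can hold for a small system even when $\mathcal C$ is a linear code with exponentially many elements. For a $p\times k$ matrix $\Gamma$ over the two-element field $\mathbf F_2$, set
\[
\mathcal C_\Gamma\equiv\{p^{-1/2}(-1)^{\Gamma w}:w\in\mathbf F_2^k\}\subseteq\Sg,
\]
where the power is taken coordinatewise. Suppose $2k$ divides $p$, and split the rows of $\Gamma$ into consecutive blocks of size $2k$. Call $\Gamma$ \emph{regular} if every block has rank $k$.

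\begin{theorem}\label{th:code}
From $\Gamma$ one can compute in polynomial time a system with bounded variables and $O(pk)$ rows and columns that defines a polytope $Q_\Gamma\supseteq\mathcal C_\Gamma$. If $\Gamma$ is regular, then $Q_\Gamma\subseteq\co(\mathcal C_\Gamma\cup B(r))$ for $r^2=1-1/(16k^4)$.
\end{theorem}

The polytope $Q_\Gamma$ may be much larger than $\co(\mathcal C_\Gamma)$. The theorem says that the excess disappears once we take the convex hull with $B(r)$.

\section{The Test}\label{sec:test}

\subsection{The Test Statistic}

Let $n\ge2$ and $m\equiv\lfloor n/2\rfloor$, and let $\hat\beta_1$ and $\hat\beta_2$ be the means of two disjoint subsamples of size $m$. Let $\hat s$ be a measurable maximizer in \eqref{eq:dual} at $b=\hat\beta_1$. With $z\equiv\lceil\sqrt{2\log(1/\alpha)}\,\rceil$, the test is
\[
\phi_n\equiv1\big\{\sqrt m\,(\ip{\hat s}{\hat\beta_2}-h(\hat s))>z\|\hat s\|_2\big\}.
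\]
When $q=\infty$, linear programming duality shows that $\hat s$ is obtained from
\[
\max_{s,u}\ \ip s{\hat\beta_1}+\ip u{\beta_{\rm k}}\quad\text{s.t.}\quad A_{\rm u}'s+A_{\rm k}'u\le0,\quad\|s\|_1\le1,
\]
and that $h(\hat s)=-\ip{\hat u}{\beta_{\rm k}}$ at a solution $(\hat s,\hat u)$. This is essentially the program behind the statistic of FSST, with unit weights on the estimated rows. When $q=2$, let $\hat b$ be the projection of $\hat\beta_1$ onto $K$. The test does not depend on the scale of $\hat s$, so we may use $\hat s=\hat\beta_1-\hat b$ and $h(\hat s)=\ip{\hat s}{\hat b}$. The projection is a convex quadratic program, which is solvable in polynomial time (Kozlov, Tarasov and Khachiyan, 1980).

\subsection{Size and Power}

Consider a rule that assigns a test to every system and every $n\ge2$. We call it \emph{$\Lambda$-competitive} if, for every system, $n$, $n_0\ge1$, and $P\in\mathbf P$, the test rejects with probability at least $1-\alpha$ whenever
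\begin{equation}\label{eq:comp}
T(\beta(P))>\rho(K,n_0)\max\{1,\Lambda n_0/n\}.
\end{equation}
Such a rule needs at most $\Lambda$ times as many observations as the best test to reach the same separation. With the same number of observations, its separation is at most $\Lambda$ times as large. Between these cases, the product of the two losses is at most $\Lambda$.

\begin{theorem}\label{th:upper}
Let $q\in\{2,\infty\}$. For every system and $n\ge2$, we have $E_P[\phi_n]\le\alpha$ for all $P\in\mathbf P$ with $\beta(P)\in K$. Moreover, $\phi_n$ is $C_\alpha\sqrt p$-competitive.
\end{theorem}

The test does not use $n_0$ or $\rho(K,n_0)$. This matters because, as we show below, the minimax separation is itself hard to approximate.

\section{The Limits of Polynomial Time}\label{sec:lower}

A \emph{procedure} is a randomized algorithm that takes a system and a sample, both with rational entries, and decides whether to reject. It is \emph{polynomial-time} if its running time is bounded by a polynomial in the length of its input. Such a procedure may solve polynomially many linear or convex quadratic programs and take polynomially many bootstrap draws. The condition $\mathsf{NP}\not\subseteq\mathsf{BPP}$ means that no randomized polynomial-time algorithm decides Boolean satisfiability with error probability at most $1/3$.

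\subsection{Worst-Case Systems}

To treat both norms at once, set $\nu_p\equiv1$ if $q=2$ and $\nu_p\equiv p^{-1/2}$ if $q=\infty$.

\begin{theorem}\label{th:np}
There are universal constants $c,C>0$ for which the following holds if $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix $q\in\{2,\infty\}$, an integer $j\ge1$, and $\alpha'>\alpha$. Let $\phi$ be a polynomial-time procedure whose rejection probability is at most $\alpha+o(1)$ as $p\to\infty$, uniformly over systems, sample sizes $n\ge(cp)^j$, and binary distributions satisfying the null hypothesis. Then for infinitely many $p$ there are a system with at most $Cp$ rows and $Cp^2$ columns, a sample size $n\in[(cp)^j,p^j]$, and a binary distribution $P$ such that
\begin{equation}\label{eq:easy}
\rho(K,n_0)\le\frac C\alpha\,\nu_p\frac{\sqrt n}{n_0}\quad\text{for all }2\le n_0\le n,
\end{equation}
and yet, when $\phi$ is given $n$ observations,
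\begin{equation}\label{eq:hard}
T(\beta(P))\ge c\,\nu_p\sqrt{\frac pn}\qquad\text{and}\qquad E_P[\phi]\le\alpha'.
\end{equation}
\end{theorem}

Compare \eqref{eq:easy} and \eqref{eq:hard} with \eqref{eq:comp}, taking $\alpha'=1/2$. For suitable $c_\alpha$ and $C_\alpha$, the requirement of being $c_\alpha\sqrt p$-competitive fails at every $n_0$ between $C_\alpha n/\sqrt p$ and $n$. Thus, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the best factor $\Lambda$ available to a valid polynomial-time procedure is of exact order $\sqrt p$. This is true whether the loss is measured in observations, in separation, or in the product of the two.

The same construction limits what can be learned about the minimax separation from the coefficients of a system.

\begin{theorem}\label{th:rate}
Let $q=2$. Given a system and a sample size $n$, it is $\mathsf{NP}$-hard to distinguish the case $\rho(K,n)\le C_\alpha/\sqrt n$ from the case $\rho(K,n)\ge c\sqrt{p/n}$. This remains true if $\mathbf P$ is replaced by $\{N(b,I_p):b\in\re^p\}$ in the definition of $\rho$.
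\end{theorem}

Hence, unless $\mathsf P=\mathsf{NP}$, no quantity computable in deterministic polynomial time approximates the minimax separation of every system within a factor $o(\sqrt p)$. The general bounds of Blanchard et al.\ (2018) already give a factor $O(\sqrt p)$.

\subsection{Random Systems}

In Theorem \ref{th:np} the good test is simple, and the difficulty lies in knowing that it is valid. We next exhibit systems for which a good estimator is known to work, and the difficulty lies in evaluating it. We use the standard assumption that learning parity with noise is hard (Blum et al., 1993).

\begin{assumption}\label{ass:lpn}
There is a rational $\eta\in(0,1/2)$ with the following property. Let $p$ be any polynomial in $k$. Let $\Gamma\in\mathbf F_2^{p\times k}$, $w\in\mathbf F_2^k$, and $f\in\mathbf F_2^p$ be uniform, let $e\in\mathbf F_2^p$ have i.i.d.\ Bernoulli$(\eta)$ entries, and let all four be independent. Then for every randomized polynomial-time algorithm, the difference between its probabilities of accepting $(\Gamma,\Gamma w+e)$ and $(\Gamma,f)$ tends to zero as $k\to\infty$.
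\end{assumption}

\begin{theorem}\label{th:lpn}
Let Assumption \ref{ass:lpn} hold and $q=2$. Fix $\delta>0$ and an integer $j\ge1$. Along a sequence $p\to\infty$ there are sample sizes $n\in[p^{j-\delta},p^j]$, random systems with at most $p^{1+\delta}$ rows and $Cp^2$ columns, and random vectors $b_0,b_1$, all samplable in polynomial time, such that:

(i) With probability tending to one, the system admits for every $2\le n_0\le n$ an estimator $\hat T$ based on $n_0$ observations with
\[
\sup_{P\in\mathbf P}E_P\big[|\hat T-T(\beta(P))|\big]\le p^\delta\frac{\sqrt n}{n_0}.
\]

(ii) We always have $b_0\in K$, and $T(b_1)\ge2p^{-\delta}\sqrt{p/n}$ with probability tending to one.

(iii) For every polynomial-time procedure $\phi$ given $n$ observations, the expectation of $E_{P_{b_1}}[\phi]-E_{P_{b_0}}[\phi]$ over the system and $(b_0,b_1)$ tends to zero.
\end{theorem}

This gives a worst-case answer to the question in Example \ref{ex:lp}.

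\begin{corollary}\label{cor:lp}
In the setting of Theorem \ref{th:lpn}, there are random linear programs \eqref{eq:theta}, of size polynomial in $p$, with the following properties.

(i) The plug-in estimator of $\theta(\beta(P))$ has mean absolute error at most $2\sqrt{p/n}$ for all $P\in\mathbf P$.

(ii) With probability tending to one, some estimator has mean absolute error at most $2p^\delta/\sqrt n$ for all $P\in\mathbf P$ with $\|\beta(P)\|_\infty\le1$.

(iii) If $P$ is chosen from $\{P_{b_0},P_{b_1}\}$ by a fair coin, then every polynomial-time estimator errs by at least $p^{-\delta}\sqrt{p/n}$ with probability at least $1/2-o(1)$.
\end{corollary}

\begin{remark}
Our lower bounds rule out general-purpose methods. They do not say that the system in any particular application is hard, and we have not tried to make the constants practical. The hard systems also use at least order $p$ known rows. We do not know whether the factor $\sqrt p$ is necessary when the only known row requires $x$ to sum to one. \qed
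\end{remark}

\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proofs for Sections \ref{sec:geo} and \ref{sec:test}}

Set $\varsigma\equiv\max_{s\in\mathcal V}\|s\|_2>0$. By \eqref{eq:dual}, $T$ is $\varsigma$-Lipschitz in the Euclidean norm. Choose $\bar s\in\mathcal V$ with $\|\bar s\|_2=\varsigma$ and $\bar b\in K$ with $\ip{\bar s}{\bar b}=h(\bar s)$. Then $T(\bar b+y)\ge\max\{\ip{\bar s}y,0\}$ for all $y$, and so
\begin{equation}\label{eq:vs}
\Delta(v)\ge\varsigma\sqrt{v/(2\pi)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:bias}]
We first record how $\Delta$ scales. Since $T$ is convex and vanishes on $K$, we have $\Delta(tv)\le\sqrt t\,\Delta(v)$ for $t\le1$. In particular, $\Delta$ is nondecreasing. If $b'$ is a point of $K$ nearest to $y$, then $T(y+\xi)\le T(y)+T(b'+\xi)$ for all $\xi$. Hence $E[T(y+\sqrt{v_2}\,\mathbb G)]\le T(y)+\Delta(v_2)$. Integrating over $y\sim N(b,v_1I_p)$ with $b\in K$ yields $\Delta(v_1+v_2)\le\Delta(v_1)+\Delta(v_2)$. Thus $\Delta(tv)\le\lceil t\rceil\Delta(v)$ for $t\ge1$, and
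\begin{equation}\label{eq:scale}
\Delta(tv)\le2\max\{t,\sqrt t\}\Delta(v)\quad\text{for all }t>0.
\end{equation}

Now fix $\epsilon>\rho(K,n_0)$ and a test $\phi$ with separation $\epsilon$ based on $n_0$ observations. Set $v_0\equiv1/(4n_0\sqrt p)$. By \eqref{eq:scale} it suffices to show $\Delta(v_0)\le2\epsilon$.

We have $T(\bar b+\epsilon\bar s/\varsigma^2)\ge\epsilon$. The Gaussian samples with means $\bar b$ and $\bar b+\epsilon\bar s/\varsigma^2$ are therefore at total variation distance at least $1-2\alpha\ge1/2$. By Pinsker's inequality that distance is at most $\sqrt{n_0}\,\epsilon/(2\varsigma)$. Hence $\varsigma\le\sqrt{n_0}\,\epsilon$.

Next fix $b\in K$, and use the usual mixture argument from signal detection (e.g., Baraud, 2002). Draw $\beta=b+\sqrt{v_0}\,\mathbb G$ and then a sample from $N(\beta,I_p)$. By sufficiency of the sample mean, the Kullback--Leibler divergence of the resulting law from $N(b,I_p)^{\otimes n_0}$ is
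\[
\tfrac p2\{n_0v_0-\log(1+n_0v_0)\}\le p(n_0v_0)^2/4=1/64 .
\]
The total variation distance is thus at most $1/8$, and so
\[
(1-\alpha)\Pr(T(\beta)\ge\epsilon)\le\alpha+1/8 .
\]
Since $\alpha\le1/4$, this gives $\Pr(T(\beta)\ge\epsilon)\le1/2$. By the Gaussian Poincar\'e inequality, the standard deviation of $T(\beta)$ is at most $\varsigma\sqrt{v_0}\le\epsilon/2$. If $E[T(\beta)]$ exceeded $2\epsilon$, Chebyshev's inequality would give $\Pr(T(\beta)\ge\epsilon)\ge3/4$. Hence $E[T(\beta)]\le2\epsilon$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:spike}]
Part (i) follows from $u=(u+u)/2$ and \eqref{eq:ball}. For (ii), every $b\in K(Q,r)$ satisfies $\ip ub\le(r+1)/2$, while $\ip uu=1$.

For (iii), let $K^\circ\equiv\frac12\{\co(\mathcal C\cup B(r))+B(1)\}$. By \eqref{eq:ball} and \eqref{eq:sandwich},
\[
K(Q,r)\subseteq K^\circ\subseteq K(Q,r)+B(\tfrac1{2p}).
\]
Since $v\ge1/p$, it suffices to estimate $\dist(\beta,K^\circ)$. The set $K^\circ$ is the union of the balls with center $w=ty/2$ and radius $R=\{1+(1-t)r\}/2$, where $t\in[0,1]$ and $y\in\co(\mathcal C)$. If $\mathcal C$ is empty, only $w=0$ and $t=0$ occur. Let $\mathcal W$ be the compact set of these pairs $(w,R)$. Then
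\[
\dist(\beta,K^\circ)=\min_{(w,R)\in\mathcal W}\big\{(\|\beta-w\|_2^2\vee R^2)^{1/2}-R\big\}.
\]
Define $\hat D$ by replacing $\|\beta-w\|_2^2$ with $\ip{Y_1-w}{Y_2-w}$ in this formula.

Write $\xi_i\equiv Y_i-\beta$ and $\xi\equiv\xi_1+\xi_2$. The replacement adds $\ip{\beta-w}\xi+\ip{\xi_1}{\xi_2}$ to the squared norm. It changes the square root by at most the absolute value of this quantity divided by $\|\beta-w\|_2\vee R$. Because $\|w\|_2\le1/2\le R$, the divisor is at least $(1\vee\|\beta\|_2)/2$. Therefore
\[
|\hat D-\dist(\beta,K^\circ)|\le\frac{2|\ip\beta\xi|}{1\vee\|\beta\|_2}+\max_{y\in\mathcal C\cup\{0\}}|\ip y\xi|+2|\ip{\xi_1}{\xi_2}|.
\]
The vector $\xi$ has proxy $2v$, so the first two terms have expectation at most $C\{v\log(2+|\mathcal C|)\}^{1/2}$ by the sub-Gaussian maximal inequality. Each $\xi_i$ has variance matrix at most $vI_p$, so $E[\ip{\xi_1}{\xi_2}^2]\le pv^2$. The claim follows from $\sqrt v\le v\sqrt p$.
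\end{proof}

\begin{proof}[Proof of Theorem \ref{th:code}]
For variables $z_0,z_1,\ldots,z_J\in[0,1]$, the \emph{relaxed parity constraint} $z_0\approx z_1\oplus\cdots\oplus z_J$ requires that there be $u_0=0,u_1,\ldots,u_J=z_0$ with
\[
(u_{i-1},z_i,u_i)\in\co\{(0,0,0),(0,1,1),(1,0,1),(1,1,0)\}\quad\text{for }1\le i\le J .
\]
It takes $O(J+1)$ rows and columns, and it holds for bits that satisfy the parity equation. It also implies that, for any bits $f_1,\ldots,f_J$,
\begin{equation}\label{eq:xor}
|z_0-(f_1\oplus\cdots\oplus f_J)|\le\sum_{i=1}^J|z_i-f_i| .
\end{equation}
Indeed, for bits $f,f'$, both sides of $|u_i-(f\oplus f')|\le|u_{i-1}-f|+|z_i-f'|$ are affine on $[0,1]^3$, and the inequality holds at the four vertices above. Induction on $i$ gives \eqref{eq:xor}.

Introduce variables $\pi\in[0,1]^k$ and $z\in[0,1]^p$, and impose two sets of constraints. First, for each row $l$, require $z_l\approx\bigoplus_{i:\Gamma_{li}=1}\pi_i$. Second, for each block of rank $k$ and each $i\le k$, use Gaussian elimination to find a set $I$ of rows in that block that sum to the $i$th unit vector, and require $\pi_i\approx\bigoplus_{l\in I}z_l$. Let $Q_\Gamma$ be the set of vectors with coordinates $y_l=p^{-1/2}(1-2z_l)$ for some feasible $(\pi,z)$. The system has $O(pk)$ rows and columns. It contains $\mathcal C_\Gamma$ because $(\pi,z)=(w,\Gamma w)$ is feasible.

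Suppose $\Gamma$ is regular, take $y\in Q_\Gamma$, and set
\[
D\equiv1-\|y\|_2^2=\frac4p\sum_{l=1}^pz_l(1-z_l).
\]
Let $f_l$ be a bit nearest to $z_l$. Then $\sum_l|z_l-f_l|\le pD/2$, so one of the $p/(2k)$ blocks contributes at most $kD$ to this sum. Applying \eqref{eq:xor} to the second set of constraints for that block, we find $w\in\{0,1\}^k$ with $|\pi_i-w_i|\le kD$ for all $i$. The first set of constraints then gives $|z_l-(\Gamma w)_l|\le k^2D$ for all $l$. Hence there is $u\in\mathcal C_\Gamma$ with
\[
\|y-u\|_2\le2k^2D .
\]
If $D=0$, then $y=u$. If $D\ge1/(8k^4)$, then $y\in B(r)$. Otherwise $t\equiv1/(8k^4D)>1$, and $y'\equiv u+t(y-u)$ satisfies
\[
\|y'\|_2^2=1-tD+(t^2-t)\|y-u\|_2^2\le1-tD+4k^4t^2D^2=1-\frac1{16k^4}.
\]
Thus $y'\in B(r)$, and $y$ lies on the segment from $u$ to $y'$.
\end{proof}

The next proof uses the comparison theorem of Talagrand (1987); see Vershynin (2018, Section 8.6). It states that there is a universal $C_0$ such that, for every compact $S\subset\re^p$ and every centered $\xi$ with proxy $v$,
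\begin{equation}\label{eq:tal}
E\big[\sup_{s\in S}\ip s\xi\big]\le C_0\sqrt v\,E\big[\sup_{s\in S}\ip s{\mathbb G}\big].
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Write $\beta\equiv\beta(P)$ and $\xi_i\equiv\hat\beta_i-\beta$, which has proxy $1/m$. Under the null hypothesis $\ip{\hat s}\beta\le h(\hat s)$, so rejection requires $\sqrt m\ip{\hat s}{\xi_2}>z\|\hat s\|_2$. Conditionally on $\hat s$, this has probability at most $e^{-z^2/2}\le\alpha$.

For power, let $b$ be a point of $K$ nearest to $\beta$, and let $s^*$ attain \eqref{eq:dual} at $\beta$. Then
\begin{align}
\ip{\hat s}\beta-h(\hat s)&=2T(\beta+\xi_1)-\{\ip{\hat s}{\beta+2\xi_1}-h(\hat s)\}\notag\\
&\ge2T(\beta+\xi_1)-T(\beta+2\xi_1)\notag\\
&\ge T(\beta)+2\ip{s^*}{\xi_1}-T(b+2\xi_1),\label{eq:margin}
\end{align}
where the last step uses $T(\beta+\xi_1)\ge T(\beta)+\ip{s^*}{\xi_1}$ and $T(\beta+2\xi_1)\le T(\beta)+T(b+2\xi_1)$.

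Set $z'\equiv\sqrt{2\log(3/\alpha)}$, $L\equiv\max\{12C_0/\alpha,\sqrt{2\pi}(3z'+z)\}$, and $\Delta\equiv\Delta(L^2/m)>0$. The function $g(s)\equiv h(s)-\ip sb$ is non-negative and positively homogeneous. Let $S\equiv\{s\in\mathcal V:g(s)\le\Delta\}$, which contains zero. By \eqref{eq:dual},
\[
\frac L{\sqrt m}\,E\big[\sup_{s\in S}\ip s{\mathbb G}\big]\le E\big[T(b+L\mathbb G/\sqrt m)\big]+\Delta\le2\Delta .
\]
Hence \eqref{eq:tal} gives $E[\sup_S\ip s{2\xi_1}]\le4C_0\Delta/L\le\alpha\Delta/3$. By Markov's inequality, $\sup_S\ip s{2\xi_1}\le\Delta$ with probability at least $1-\alpha/3$. On this event, any $s\in\mathcal V\setminus S$ satisfies $\ip s{2\xi_1}\le g(s)$, because $(\Delta/g(s))s\in S$. It follows from \eqref{eq:dual} that $T(b+2\xi_1)\le\Delta$.

Each of $\ip{s^*}{\xi_1}$ and $\ip{\hat s}{\xi_2}$ is at least $-z'\varsigma/\sqrt m$ with probability at least $1-\alpha/3$. Combining the three events with \eqref{eq:margin} and \eqref{eq:vs}, we obtain with probability at least $1-\alpha$ that
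\[
\ip{\hat s}{\hat\beta_2}-h(\hat s)-\frac{z\|\hat s\|_2}{\sqrt m}\ge T(\beta)-\Delta-\frac{(3z'+z)\varsigma}{\sqrt m}\ge T(\beta)-2\Delta .
\]
Finally, $m\ge n/3$. Theorem \ref{th:bias} with $t=12L^2\sqrt p\,n_0/n$ therefore gives
\[
2\Delta\le8\max\{t,\sqrt t\}\rho(K,n_0)\le\max\{1,64t\}\rho(K,n_0).
\]
The test is thus $768L^2\sqrt p$-competitive.
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}

We begin with two preliminaries. Let $p$ be a power of four, and set
\[
N\equiv p^j,\qquad\sigma\equiv\sqrt{p/N},\qquad a\equiv N^{-1/2}.
\]
Our null sets will be $\sigma K(Q,r)$. For $u\in\Sg$, the coordinates of $\sigma u$ are $\pm a$. Since $a$ is a power of two, $P_{\sigma u}$ can be sampled exactly with fair coins.

First, suppose \eqref{eq:sandwich} holds and we have $n_0$ observations with mean $\beta$ and proxy five, where $2\le n_0\le N$. Apply Lemma \ref{lm:spike}(iii) to two subsample means divided by $\sigma$, so that $v=5N/(p\lfloor n_0/2\rfloor)$. The estimator $\hat T\equiv\sigma\hat D$ satisfies
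\begin{equation}\label{eq:oracle}
E\big[|\hat T-\dist(\beta,\sigma K(Q,r))|\big]\le\frac{C\sqrt{N\log(2+|\mathcal C|)}}{n_0}.
\end{equation}
Let $\epsilon$ be $2/\alpha$ times the right side. By Markov's inequality, the test that rejects when $\hat T\ge\epsilon/2$ has level $\alpha$ and has power at least $1-\alpha$ at Euclidean distance $\epsilon$ or more.

Second, view a sample of size $n\le N$ as an $n\times p$ matrix. Let $\mu_\pm$ be the law of a column with i.i.d.\ entries of mean $\pm a$, either binary or Gaussian with unit variance, and let $\bar\mu\equiv(\mu_++\mu_-)/2$. In both cases
\[
\frac{d\mu_\pm}{d\bar\mu}(X)=1\pm\tau(X),\qquad\tau(X)\equiv\tanh\Big(\lambda\sum_{i=1}^nX_i\Big),
\]
where $\lambda=\operatorname{artanh}(a)$ in the binary case and $\lambda=a$ in the Gaussian case. The function $\tau$ is odd and $\bar\mu$ is symmetric. Since $\lambda\le2a$,
\begin{equation}\label{eq:kappa}
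\int\tau\,d\bar\mu=0,\qquad\int\tau^2d\bar\mu\le4a^2(n+n^2a^2)\le8n/N .
\end{equation}
If $u$ is uniform on $\Sg$ and the sample has mean $\sigma u$, its unconditional law is $\bar\mu^{\otimes p}$.

We use the following form of the PCP theorem (Feige, 1998, Proposition 2.1.2). Consider Boolean formulas in conjunctive normal form in which each clause has three distinct variables and each variable appears in five clauses. There is a rational $\zeta\in(0,1)$ for which it is $\mathsf{NP}$-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\zeta$ of the clauses. We call the latter formulas \emph{far}. By taking disjoint copies, we may assume that the number $k$ of variables exceeds any fixed constant.

\begin{lemma}\label{lm:sat}
Let $r^2=1-\zeta/135$. From such a formula with $k$ large, one can compute in polynomial time a power of four $p\ge k$ and a system with bounded variables, $O(p)$ rows, and $O(p^2)$ columns that defines a nonempty polytope $Q\subset\re^p$ with the following properties.

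(i) If the formula is far, then $Q\subseteq B(r)$.

(ii) If the formula is satisfiable, then there is a random $u\in Q\cap\Sg$ for which the unconditional law of a binary or Gaussian sample with mean $\sigma u$ and size $n=2^{-18}N$ is within $k^{-1/2}$ of $\bar\mu^{\otimes p}$ in total variation.

(iii) In either case, $\max_{y\in Q}\ip uy\le r$ for all but a fraction $2^{-p/30}$ of $u\in\Sg$.
\end{lemma}

\begin{proof}
\emph{Step 1: Two cosets.} Let $\ell\equiv2\lceil\log_2k\rceil$. A Hamming ball of radius $\ell/10$ in $\mathbf F_2^\ell$ has at most $2^{0.47\ell}$ points. We can therefore choose $\ell/2$ vectors in turn, each at distance more than $\ell/10$ from the span of the earlier ones. Let $H$ be the matrix with these rows. It has full row rank, and every nonzero vector in its row space has weight more than $\ell/10$. By the same count, there is $e\in\mathbf F_2^{\ell/2}$ that differs from $Hw$ for all $w$ of weight at most $\ell/10$. Set
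\[
W_0\equiv\{w:Hw=0\},\qquad W_1\equiv\{w:Hw=e\}.
\]
Each set has $2^{\ell/2}$ elements, and the two are at Hamming distance more than $\ell/10$. All the searches take polynomial time because $2^\ell\le4k^2$.

\emph{Step 2: The polytope.} Let $p$ be the smallest power of four with $p\ge k\ell$, so that $p<4k\ell$. For each variable $i$, introduce a probability vector $(x_{i,w})_{w\in W_0\cup W_1}$, and put $\pi_i\equiv\sum_{w\in W_1}x_{i,w}$. Give variable $i$ the value $\pi_i$ and its negation the value $1-\pi_i$. Require that the values of the three literals in each clause sum to at least one. These constraints are met when all $\pi_i=1/2$. Let $Q$ consist of the vectors whose $i$th block of $\ell$ coordinates is
\[
p^{-1/2}\sum_wx_{i,w}(-1)^w,\qquad1\le i\le k,
\]
for some feasible $x$, and whose last $p-k\ell$ coordinates are arbitrary in $[-p^{-1/2},p^{-1/2}]$. This system has the stated size.

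\emph{Step 3: Proof of (i).} Take a feasible $x$ and round each $\pi_i$ to a nearest bit. At least $5\zeta k/3$ clauses are violated. In each of them the three values are at most $1/2$ and sum to at least one, so one of its variables has $\pi_i\in[1/3,2/3]$. There are thus at least $\zeta k/3$ such variables. For $w\in W_0$ and $w'\in W_1$ we have $\ip{(-1)^w}{(-1)^{w'}}\le4\ell/5$. The squared norm of block $i$ is hence at most $(\ell/p)\{1-\frac25\pi_i(1-\pi_i)\}$. Summing over all coordinates, every $y\in Q$ satisfies
\[
\|y\|_2^2\le1-\frac\ell p\cdot\frac25\cdot\frac29\cdot\frac{\zeta k}3\le1-\frac\zeta{135}.
\]

\emph{Step 4: Proof of (ii).} Fix a satisfying assignment. Independently for each $i$, let block $i$ of $u$ be $p^{-1/2}(-1)^w$, with $w$ uniform on $W_1$ if variable $i$ is true and on $W_0$ otherwise. Give the remaining coordinates independent uniform signs. Then $u\in Q\cap\Sg$.

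Let $\tau_1,\ldots,\tau_\ell$ be the values of $\tau$ at the data columns of one block. The density of these columns with respect to $\bar\mu^{\otimes\ell}$ is
\[
E_w\Big[\prod_{l=1}^\ell\{1+(-1)^{w_l}\tau_l\}\Big]=\sum_{f\in\mathbf F_2^\ell}E_w\big[(-1)^{f'w}\big]\prod_{l:f_l=1}\tau_l .
\]
The coefficient is $\pm1$ if $f$ is in the row space of $H$ and is zero otherwise. By \eqref{eq:kappa}, the products are orthogonal under $\bar\mu^{\otimes\ell}$, and $\int\tau^2d\bar\mu\le2^{-15}$. The $\chi^2$-divergence for the block is therefore at most
\[
2^{\ell/2}(2^{-15})^{\ell/10}=2^{-\ell}\le k^{-2}.
\]
By independence, the divergence for the whole sample is at most $(1+k^{-2})^k-1\le2/k$. The total variation distance is at most half the square root of this divergence.

\emph{Step 5: Proof of (iii).} The polytope $Q$ lies in the convex hull of a subset of $\Sg$ of size $2^{k(\ell/2+1)+p-k\ell}$, which is at most $2^{11p/12}$ once $\ell\ge6$. A Hamming ball of radius $p/200$ has at most $2^{0.046p}$ points. Hence all but a fraction $2^{-p/30}$ of $u\in\Sg$ differ from every member of that subset in more than $p/200$ coordinates. For those $u$, we have $\max_{y\in Q}\ip uy\le0.99\le r$.
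\end{proof}

\begin{proof}[Proof of Theorem \ref{th:np}]
\emph{Case I: $q=2$.} Given a formula, form $Q$ as in Lemma \ref{lm:sat}, and set $K\equiv\sigma K(Q,r)$ and $n\equiv2^{-18}N$. Draw $u$ uniformly from $\Sg$, draw $n$ observations from $P_{\sigma u}$, and run $\phi$. This takes polynomial time, and the sample has law $\bar\mu^{\otimes p}$.

Suppose the formula is satisfiable. By Lemmas \ref{lm:sat}(ii) and \ref{lm:spike}(i), $\bar\mu^{\otimes p}$ is within $k^{-1/2}$ of a mixture of samples from binary null distributions. Thus $\phi$ rejects with probability at most $\alpha+o(1)$.

Suppose the formula is far. Then \eqref{eq:sandwich} holds with $\mathcal C=\emptyset$, so \eqref{eq:oracle} and the test following it give \eqref{eq:easy}. By Lemma \ref{lm:spike}(ii), every $u\in\Sg$ satisfies
\begin{equation}\label{eq:far}
\dist(\sigma u,K)\ge\frac{\sigma(1-r)}2=2^{-10}(1-r)\sqrt{\frac pn}.
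\end{equation}
If the conclusion of the theorem held for only finitely many $p$, then for large $k$ the procedure would reject with probability more than $\alpha'$ under every $P_{\sigma u}$. A constant number of independent runs would then distinguish satisfiable from far formulas with error probability at most $1/3$. This would imply $\mathsf{NP}\subseteq\mathsf{BPP}$.

\emph{Case II: $q=\infty$.} We convert Euclidean distance into supremum distance by a random embedding of the type introduced by Kashin (1977). Let $M$ be a large constant power of four, and let $U$ be a $p\times Mp$ matrix of independent uniform signs divided by $\sqrt{Mp}$. We claim that, with probability tending to one,
\begin{equation}\label{eq:kashin}
\|U's\|_2\le2\|s\|_2\quad\text{and}\quad\|U's\|_1\ge\tfrac14\sqrt{Mp}\,\|s\|_2\quad\text{for all }s\in\re^p .
\end{equation}
The largest singular value of $U$ is at most $1+C/\sqrt M$ with probability at least $1-2e^{-p}$ (Vershynin, 2018, Theorem 4.6.1), which gives the first bound. For a fixed unit vector $s$, the ratio $\|U's\|_1/\sqrt{Mp}$ is the average of $Mp$ independent copies of $|\ip\varepsilon s|$, where $\varepsilon$ is a vector of uniform signs. This variable is sub-Gaussian. Its mean is at least $1/\sqrt3$ by H\"older's inequality, since its second moment is one and its fourth is at most three. The average therefore exceeds $1/2$ except with probability $2e^{-cMp}$. For large $M$, this holds simultaneously on a $1/8$-net of the unit sphere with at most $17^p$ points. By the first bound, moving from the net to the sphere lowers the ratio by at most $1/4$. This proves \eqref{eq:kashin}.

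With $K$ and $n$ as in Case I, set $p'\equiv(M+1)p$ and
\[
K'\equiv\{(b^1,b^2)\in\re^p\times\re^{Mp}:b^1+Ub^2\in K\}.
\]
Writing $b^2$ as a difference of non-negative vectors gives a rational system for $K'$ with $p'$ estimated rows, $O(p)$ known rows, and $O(p^2)$ columns. Let $T$ be the supremum distance to $K'$, and let $D(b)\equiv\dist(b^1+Ub^2,K)$. Under \eqref{eq:kashin}, the map $b\mapsto b^1+Ub^2$ has operator norm at most $\sqrt5$. Comparing support functions also gives $U[-1,1]^{Mp}\supseteq B(\sqrt{Mp}/4)$. These two facts imply
\begin{equation}\label{eq:equiv}
\frac{D(b)}{\sqrt{5p'}}\le T(b)\le\frac{4D(b)}{\sqrt{Mp}}.
\end{equation}

Now draw $U$ and $u$, and run $\phi$ on $K'$ with $n$ observations from $P_{(\sigma u,0)}$. For a satisfiable formula the rejection probability is again at most $\alpha+o(1)$, because $(b^1,0)\in K'$ whenever $b^1\in K$. For a far formula, suppose \eqref{eq:kashin} holds. If $(Z^1,Z^2)$ has proxy one, then $Z^1+UZ^2$ has proxy five. Hence \eqref{eq:oracle} and the upper bound in \eqref{eq:equiv} give \eqref{eq:easy} in dimension $p'$. Likewise, \eqref{eq:far} and the lower bound in \eqref{eq:equiv} give the distance bound in \eqref{eq:hard}. If the theorem failed, the rejection probability for far formulas would be at least $\alpha'-o(1)$, and we conclude as in Case I.

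In both cases the sample size lies in the stated range once $c\le2^{-18}/(M+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Use $K$ and $n$ from Case I above with $j=1$. They are computed from the formula deterministically. For a far formula, \eqref{eq:oracle} gives $\rho(K,n)\le C_\alpha/\sqrt n$ over $\mathbf P$, and hence over its Gaussian members.

For a satisfiable formula, consider Gaussian samples. By Lemmas \ref{lm:sat}(ii) and \ref{lm:spike}(i), any level $\alpha$ test rejects under $\bar\mu^{\otimes p}$ with probability at most $\alpha+k^{-1/2}$. By Lemmas \ref{lm:sat}(iii) and \ref{lm:spike}(ii), inequality \eqref{eq:far} holds for all but a fraction $2^{-p/30}$ of $u\in\Sg$. A test with power $1-\alpha$ at that distance would reject under $\bar\mu^{\otimes p}$ with probability at least $(1-\alpha)(1-2^{-p/30})$. For large $k$ the two bounds conflict. Thus $\rho(K,n)\ge c\sqrt{p/n}$ over Gaussian distributions, and hence over $\mathbf P$.
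\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lpn}]
Let $k$ run through the powers of two. Set $p\equiv k^{2J}$ for a fixed integer $J\ge5/(2\delta)$, so that $k^5\le p^\delta$. Let $n\equiv N/k$ and $r^2\equiv1-1/(16k^4)$. Draw $\Gamma\in\mathbf F_2^{p\times k}$, $w\in\mathbf F_2^k$, and $u\in\Sg$ independently and uniformly, and define
\[
K\equiv\sigma K(Q_\Gamma,r),\qquad b_0\equiv a(-1)^{\Gamma w},\qquad b_1\equiv\sigma u .
\]
By Theorem \ref{th:code}, the system has the stated size for large $k$. A block of $\Gamma$ has rank less than $k$ with probability at most $2^k2^{-2k}$. So $\Gamma$ is regular with probability at least $1-p2^{-k}$, which tends to one.

When $\Gamma$ is regular, \eqref{eq:sandwich} holds with $\mathcal C=\mathcal C_\Gamma$ and $|\mathcal C_\Gamma|\le2^k$. The right side of \eqref{eq:oracle} is then at most $Ck\sqrt n/n_0$, which proves (i).

For (ii), Lemma \ref{lm:spike}(i) gives $b_0\in K$. By Hoeffding's inequality, $\ip uy\le r$ for all $y\in\mathcal C_\Gamma$ except with probability $2^ke^{-pr^2/2}\to0$. For regular $\Gamma$, the same bound then holds for all $y\in Q_\Gamma$. Lemma \ref{lm:spike}(ii) yields, for large $k$,
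\begin{equation}\label{eq:eps}
T(b_1)\ge\epsilon_k\equiv\frac\sigma{64k^4}=\frac1{64k^{9/2}}\sqrt{\frac pn}\ge2p^{-\delta}\sqrt{\frac pn}.
\end{equation}

For (iii), we turn a pair $(\Gamma,f)$ into a binary sample. Let $\vartheta\equiv1-2\eta$, and let $\bar\tau$ be $\tau$ truncated to $[-\vartheta,\vartheta]$. Independently for each $l\le p$, draw $X\sim\bar\mu$. Take column $l$ to be $X$ with probability
\[
\tfrac12\{1+(-1)^{f_l}\bar\tau(X)/\vartheta\},
\]
and take it to be $-X$ otherwise. This probability is rational and computable in polynomial time, because $\tau=(\mu_+-\mu_-)/(\mu_++\mu_-)$. The step can thus be carried out with fair coins up to an error $2^{-p}$.

Since $\bar\tau$ is odd and $\bar\mu$ is symmetric, column $l$ has density $1+(-1)^{f_l}\bar\tau/\vartheta$ with respect to $\bar\mu$, given $f$. If $f$ is uniform, the sample has law $\bar\mu^{\otimes p}$ and is independent of $\Gamma$. This is the law of a sample from $P_{b_1}$.

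If instead $f=\Gamma w+e$, then given $(\Gamma,w)$ the columns are independent with densities $1+(-1)^{(\Gamma w)_l}\bar\tau$. Under $P_{b_0}$ the densities are the same with $\tau$ in place of $\bar\tau$. The two laws are therefore within $p\,\bar\mu(|\tau|>\vartheta)$ in total variation. The event $|\tau|>\vartheta$ requires $|\sum_iX_i|>\vartheta\sqrt N/2$. Under $\mu_\pm$ this sum has mean $\pm\sqrt N/k$, so for large $k$ Hoeffding's inequality gives
\[
p\,\bar\mu(|\tau|>\vartheta)\le2p\exp\{-\vartheta^2k/32\}\to0 .
\]
Forming the system from $\Gamma$ and running $\phi$ on the simulated sample is thus a polynomial-time algorithm. Its acceptance probabilities on the two inputs in Assumption \ref{ass:lpn} are, up to $o(1)$, the expectations of $E_{P_{b_0}}[\phi]$ and $E_{P_{b_1}}[\phi]$. Part (iii) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lp}]
Keep the notation of the preceding proof. Define $\tilde B_N$ in the same way as $\tilde B(1)$, but with grid spacing $1/N$. The argument for \eqref{eq:ball} gives $B(r_N)\subseteq\tilde B_N\subseteq B(1)$, where $r_N^2=1-p/(4N^2)$. Set
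\[
\theta(b)\equiv\min\{t\ge0:b\in K+t\tilde B_N\}.
\]
Multiplying the right-hand sides of the known rows of $\tilde B_N$ by $t$ puts this in the form \eqref{eq:theta}, with size polynomial in $p$. The two inclusions imply that $\theta$ is $2$-Lipschitz and that $T\le\theta\le(1+p/N^2)T$.

Part (i) follows because the expected Euclidean error of the sample mean is at most $\sqrt{p/n}$. For (ii), note that $0\in K$, so $T(b)\le\sqrt p$ when $\|b\|_\infty\le1$. Then $|\theta(b)-T(b)|\le p^{3/2}/N^2\le1/\sqrt n$, and the estimator in Theorem \ref{th:lpn}(i) with $n_0=n$ has the stated error.

For (iii), we have $\theta(b_0)=0$, while \eqref{eq:eps} gives $\theta(b_1)\ge\epsilon_k$ with probability tending to one. If $\tilde\theta$ is a polynomial-time estimator, then $1\{\tilde\theta>\epsilon_k/2\}$ is a polynomial-time procedure. By Theorem \ref{th:lpn}(iii), it identifies the coin with probability $1/2+o(1)$. Outside an event of vanishing probability, each failure to do so entails $|\tilde\theta-\theta(\beta(P))|\ge\epsilon_k/2\ge p^{-\delta}\sqrt{p/n}$.
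\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Andrews, I., Roth, J. and Pakes, A. (2023). Inference for linear conditional moment inequalities. \emph{Review of Economic Studies} 90, 2763--2791.
\item Bai, Y., Ponomarev, K., Santos, A., Shaikh, A. M., Tabord-Meehan, M. and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.
\item Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. \emph{Discrete Applied Mathematics} 89, 3--44.
\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.
\item Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{Conference on Learning Theory}.
\item Blanc, G., Koch, C., Strassle, C. and Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.
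\item Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. \emph{Electronic Journal of Statistics} 12, 3713--3735.
\item Blum, A., Furst, M., Kearns, M. and Lipton, R. J. (1993). Cryptographic primitives based on hard learning problems. \emph{CRYPTO '93}.
\item Bodlaender, H. L., Gritzmann, P., Klee, V. and van Leeuwen, J. (1990). Computational complexity of norm-maximization. \emph{Combinatorica} 10, 203--225.
\item Budanova, S. and Mbakop, E. (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.
\item Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies} 90, 201--228.
\item Decatur, S. E., Goldreich, O. and Ron, D. (2000). Computational sample complexity. \emph{SIAM Journal on Computing} 29, 854--879.
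\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.
\item Fang, Z., Santos, A., Shaikh, A. M. and Torgovitsky, A. (2023). Inference for large-scale linear systems with known coefficients. \emph{Econometrica} 91, 299--327. arXiv:2009.08568.
\item Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45, 634--652.
\item Feldman, J., Wainwright, M. J. and Karger, D. R. (2005). Using linear programming to decode binary linear codes. \emph{IEEE Transactions on Information Theory} 51, 954--972.
\item Gayraud, G. and Pouet, C. (2005). Adaptive minimax testing in the discrete regression scheme. \emph{Probability Theory and Related Fields} 133, 531--558.
\item Goff, L. and Mbakop, E. (2025). Testing the solvability of systems of linear inequalities. arXiv:2506.06776.
\item Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. \emph{Electronic Journal of Statistics} 9, 1645--1712.
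\item Hirahara, S. (2022). NP-hardness of learning programs and partial MCSP. \emph{IEEE Symposium on Foundations of Computer Science}.
\item Javanmard, A. and Lee, J. D. (2020). A flexible framework for hypothesis testing in high dimensions. \emph{Journal of the Royal Statistical Society B} 82, 685--718.
\item Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Mathematics of the USSR-Izvestiya} 11, 317--333.
\item Kitamura, Y. and Stoye, J. (2018). Nonparametric analysis of random utility models. \emph{Econometrica} 86, 1883--1909.
\item Kozlov, M. K., Tarasov, S. P. and Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. \emph{USSR Computational Mathematics and Mathematical Physics} 20, 223--228.
\item Neykov, M. (2025). Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.
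\item Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Mathematica} 159, 99--149.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wyner, A. D. (1975). The wire-tap channel. \emph{Bell System Technical Journal} 54, 1355--1387.
\end{list}

\end{document}
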